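# Constant-factor-optimal Periodic Mixing for Decentralized Learning on Every Topology

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard convergence bound for decentralized stochastic gradient descent depends on a periodic sequence of doubly stochastic mixing matrices only through $\tau/p$, the length of a period divided by the contraction it achieves. Chiu et al. studied the design of such sequences under a communication budget for $\tau=1$ and left general periods open. We solve the general problem up to a universal constant factor, in expected polynomial time. The result holds on every topology, for arbitrary budgets on communication time, bandwidth, and unicast or broadcast energy with heterogeneous costs. The optimum is characterized by a semi-definite flow program. It is attained up to a constant by a schedule in which each node has at most one partner per iteration, with which it either swaps or averages. Under a single budget the schedule is deterministic. On a ring of $m$ nodes, its value of $\tau/p$ is smaller than that of every symmetric i.i.d. design by a factor of order $m$. The main tool is a congestion-plus-dilation theorem for routing by swaps without buffers, which also determines the routing number of every graph up to a constant factor.**

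***Index Terms*—Decentralized learning, D-PSGD, periodic mixing matrices, routing via matchings, communication cost.**

## I. Introduction

In decentralized parallel stochastic gradient descent (D-PSGD) [2], each node keeps one parameter vector and alternates gradient steps with weighted averaging over its neighbors. The averaging weights form the mixing matrix. It determines both the cost of an iteration and the number of iterations needed, so it should be designed with both in mind.

MATCHA [3] and Laplacian matrix sampling (LMS) [1] do this by drawing the matrices independently from a designed distribution. The convergence theory in [4] allows much more: any sequence of symmetric doubly stochastic matrices that reduces disagreement by a fraction $p$ every $\tau$ iterations. Chiu et al. [1, Section III-A] posed the joint design of the period and the sequence as an open problem. Its objective involves a product of an unbounded number of noncommuting matrices, and its cost is discontinuous in each of them.

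We show that, up to a universal constant, this problem is convex. The idea is to use links of weight one. Such a link swaps two parameter vectors and reduces no disagreement, so the one-step objective gives it no value. A sequence of swaps, however, can carry a vector across the network undiluted. The difficulty is to carry many vectors at once when every node already holds a vector and has no room for another.

### A. Related Work

**Mixing matrix design.** Semi-definite programs optimize a fixed symmetric matrix [5] and i.i.d. pairwise gossip [6]. LMS [1] adds a budget, and has a guarantee against i.i.d. designs when link costs are homogeneous and $\Omega(m\log m)$ links are activated per iteration. Later work designs multi-phase random mixing under per-node energy costs [7] and periodic column-stochastic mixing [8]. One-peer schedules with constant $\tau/p$ are known on the complete graph [9]. Finite-time consensus with unrestricted weights is studied in [10]. We know of no earlier constant-factor guarantee against all periodic doubly stochastic schedules on a general topology.

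**Mixing along paths.** Geographic gossip [11] averages distant nodes through relays. Chen, Lovász, and Pak [12] characterize the best lifting of a Markov chain by multicommodity flows, and Jung, Shah, and Shin [13] apply liftings to averaging. Our flow program follows this line of thought. Those methods give the nodes relay buffers or additional states, which D-PSGD does not have.

**Routing.** Leighton, Maggs, and Rao [14] route packets in $O(\text{congestion}+\text{dilation})$ steps using queues. Our timetable adapts Rothvoss's proof [15] of their theorem. The universal bufferless routing of [16] loses polylogarithmic factors. Alon, Chung, and Graham [17] introduced routing via matchings, and Nenadov [18] showed that $O(\log m)$ rounds suffice on sufficiently strong expanders.

### B. Summary of Contributions

1) We give a flow program whose value $\Phi$ is within universal constant factors of the best $\tau/p$ under any collection of budgets. The lower bound allows asymmetric matrices and arbitrary correlation within a period.
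2) We prove that disjoint pairs of nodes, joined by paths of length and node congestion at most $h$, can be averaged in $O(h)$ matching rounds. Every other vector ends where it began, and each link is used in proportion to its load.
3) We obtain a constant-factor approximation algorithm for the design problem left open in [1] (Theorem IV.9). We also show that positive semi-definite mixing matrices cannot deliver its gains.

**Roadmap.** Sections II and III formulate the problem. Section IV gives the design and its analysis, Section V compares it with earlier results, and Section VI concludes. **Proofs are in the Appendix.**

## II. Background and Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $\boldsymbol J:=\frac1m\mathbf 1\mathbf 1^\top$ and $\boldsymbol L_{uv}:=(\boldsymbol e_u-\boldsymbol e_v)(\boldsymbol e_u-\boldsymbol e_v)^\top$. The matrix $\boldsymbol I-\omega\boldsymbol L_{uv}$ *swaps* $u$ and $v$ if $\omega=1$ and *averages* them if $\omega=\frac12$.

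A *path* $\gamma$ is simple and has $|\gamma|\ge1$ hops, whereas a *walk* may repeat nodes. If $\gamma$ has endpoints $u,v$, then $\boldsymbol L_\gamma:=\boldsymbol L_{uv}$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are universal.

### B. Decentralized Learning

The base topology is a connected graph $G=(V,E)$ with $m\ge2$ nodes, which jointly minimize $F=\frac1m\sum_iF_i$. Let the columns of $\boldsymbol X^{(k)}$ and $\boldsymbol G^{(k)}$ be the parameter vectors and stochastic gradients of the nodes. D-PSGD performs

$$\boldsymbol X^{(k+1)}=(\boldsymbol X^{(k)}-\eta\boldsymbol G^{(k)})\boldsymbol W^{(k)}. \tag{1}$$

A *mixing matrix* is a doubly stochastic matrix whose off-diagonal support lies in $E$. It *activates* link $(u,v)$ if $W_{uv}+W_{vu}>0$, and it activates the endpoints of every activated link. It is *one-peer* if it is symmetric and its activated links form a matching.

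### C. Cost Model

A communication cost is a function

$$c(\boldsymbol W):=c^t\chi(\boldsymbol W)+\sum_{e\text{ activated}}c_e+\sum_{v\text{ activated}}c_v, \tag{2}$$

where the coefficients are nonnegative and $\chi(\boldsymbol W)$ is the least number of matchings covering the activated links. The three terms represent communication time, unicast energy or bandwidth, and broadcast energy. Together with a fixed computation cost $c^a$ per iteration, they include all the examples in [1, Section II-C].

We allow any finite collection of *budgets* $(c,B)$, each consisting of a cost (2) and a number $B>0$. For example, one budget per node limits the energy of each node separately.

### D. Design Parameters

A *schedule* consists of an integer $\tau\ge1$ and a random sequence $(\boldsymbol W_1,\ldots,\boldsymbol W_\tau)$ of mixing matrices, with any joint distribution. Successive periods use independent copies. The schedule is *feasible* if

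$$\frac1\tau\sum_{k=1}^\tau\mathbb E[c(\boldsymbol W_k)]\le B\quad\text{for every budget }(c,B).$$

### E. Design Objective

Let $\boldsymbol P:=\boldsymbol W_1\cdots\boldsymbol W_\tau$ and

$$p:=1-\|\mathbb E[\boldsymbol P\boldsymbol P^\top]-\boldsymbol J\|. \tag{3}$$

Equivalently, $p$ is the largest number such that $\mathbb E\|\boldsymbol P^\top\boldsymbol x\|^2\le(1-p)\|\boldsymbol x\|^2$ for all $\boldsymbol x\perp\mathbf 1$. We seek to attain

$$T^*:=\inf\{\tau/p:\ \text{the schedule is feasible and }p>0\}. \tag{4}$$

## III. Optimization Framework

### A. Convergence Bound

Objective (4) comes from the following result.

**Theorem III.1** ([4, Theorem 2]; see [1, Theorem III.3]). Suppose that each $F_i$ has an $l$-Lipschitz gradient and $F\ge F_{\inf}$. Suppose that the stochastic gradients $g_i$ are unbiased and that

$$\tfrac1m\textstyle\sum_i\mathbb E\|g_i(\boldsymbol x_i)-\nabla F_i(\boldsymbol x_i)\|^2\le\hat\sigma^2+\tfrac{M_1}m\sum_i\|\nabla F_i(\boldsymbol x_i)\|^2,$$

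$$\tfrac1m\textstyle\sum_i\|\nabla F_i(\boldsymbol x)\|^2\le\hat\zeta^2+M_2\|\nabla F(\boldsymbol x)\|^2.$$

Run D-PSGD from a common point $\boldsymbol x^{(1)}$, with a suitable learning rate and symmetric mixing matrices with $\tau/p=T$. Then the time average of $\mathbb E\|\nabla F\|^2$ at the mean parameter vector is at most $\epsilon$ after $O(K(T))$ iterations, where

$$K(T):=l\big(F(\boldsymbol x^{(1)})-F_{\inf}\big)\left(\frac{\hat\sigma^2}{m\epsilon^2}+\frac{\hat\zeta T\sqrt{M_1+1}+\hat\sigma\sqrt T}{\epsilon^{3/2}}+\frac{T\sqrt{(M_1+1)(M_2+1)}}{\epsilon}\right).$$

We use only that $K$ is nondecreasing and that $K(\beta T)\le\beta K(T)$ for $\beta\ge1$.

### B. Bilevel Parameter Optimization

Following [1], we measure the total cost of a schedule by

$$(c^a+\bar c)\,K(\tau/p), \tag{5}$$

where $\bar c$ is its expected communication cost per iteration. The lower-level optimization is (4) under a budget $\bar c\le B$. The upper-level optimization chooses $B$.

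## IV. Communication-efficient Periodic Design for D-PSGD

### A. Relaxation of Lower-level Optimization

Let $\theta$ be the minimum of $1$ and the ratios $B/c^t$ over all budgets with $c^t>0$. It bounds the expected fraction of iterations that communicate. Define the price of a path by $c(\gamma):=\sum_{e\in\gamma}c_e+\sum_{v\in\gamma}c_v$.

For $T>0$, consider flows $f_\gamma\ge0$ on the paths with $|\gamma|\le\theta T$:

$$\max_{f,\lambda}\ \lambda\quad\text{s.t.}\quad\sum_\gamma f_\gamma\boldsymbol L_\gamma\succeq\lambda(\boldsymbol I-\boldsymbol J), \tag{6a}$$

$$\sum_{\gamma:\ v\text{ is an endpoint}}f_\gamma\le2,\quad\forall v\in V, \tag{6b}$$

$$\sum_{\gamma\ni v}f_\gamma\le\theta T,\quad\forall v\in V, \tag{6c}$$

$$\sum_\gamma f_\gamma c(\gamma)\le BT,\quad\forall(c,B). \tag{6d}$$

Let $\Phi$ be the infimum of the $T$ for which the optimal value is at least $3/4$. Note that $\Phi\ge1$. Informally, $\Phi$ is the time needed to embed some expander in $G$ within the budgets.

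**Lemma IV.1.** $T^*\ge\Phi/24$.

**Lemma IV.2.** In polynomial time one can find $T\le2\Phi$ and a solution of (6) with $\lambda\ge1/2$ that uses polynomially many paths.

It remains to turn such a flow into a schedule with $\tau/p=O(T)$.

### B. Design of Swap Sequences

For $h\ge1$, an *$h$-pairing* is a family of paths $\gamma_i$ with the following properties: the endpoints $s_i,t_i$ are all distinct, each path has at most $h$ hops, and each node lies on at most $h$ paths. Its *load* $\ell_e$ is the number of paths that use link $e$, with $\ell_{uv}:=0$ for non-links.

We want to move the vector at $s_i$ toward $t_i$, resting at intermediate nodes. It cannot rest where another vector is waiting for its own turn, and a path may consist entirely of such nodes. The first lemma removes this obstacle.

Given a subfamily of the paths, call its endpoints *terminals* and all other nodes *free*. The *stops* of a walk are its two ends and its visits to free nodes.

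**Lemma IV.3.** An $h$-pairing can be split into 16 classes, and each $\gamma_i$ replaced by a walk from $s_i$ to $t_i$, so that within each class:

1) each walk visits any free node at most once and any terminal at most twice, and visits at most $h-1$ free nodes;
2) consecutive stops of a walk are at most three hops apart;
3) together, the walks visit each node at most $5h$ times and traverse each link $e$ at most $5\ell_e$ times.

The second lemma lets each moving vector claim up to $Q$ nodes at a time, while each node is claimed only $O(\log Q)$ times. This surplus will give every vector a node of its own.

**Lemma IV.4.** There is a constant $Q_0$ such that the following holds for all integers $N\ge Q\ge Q_0$. Suppose each job $i$ has stages $j=1,\ldots,n_i$ with $n_i\le N$, and each stage has a footprint $U_{ij}\subseteq V$ of size at most $Q$. Suppose each node lies in at most $N$ footprints in total and in at most four footprints of any one job. Then there are integer slots $a_{ij}\in[1,8N]$ such that $a_{i,j+1}-a_{ij}\in\{1,2,3\}$ and

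$$|\{(i,j):v\in U_{ij},\ a_{ij}=a\}|\le\Delta:=168\log_2Q,\quad\forall v,a. \tag{7}$$

Together, these lemmas yield our main tool.

**Theorem IV.5.** For every $h$-pairing and every $\omega\in(0,1]$, the matrix $\boldsymbol I-\omega\sum_i\boldsymbol L_{\gamma_i}$ is a product of $O(h)$ one-peer mixing matrices with link weights in $\{\omega,1\}$. Each link $e$ is activated $O(\ell_e)$ times. The product can be found in expected polynomial time.

*Remark:* No bound on the degrees is assumed. The restriction to pairs is necessary, in contrast to routing with queues. Rotating a ring by one position has constant congestion and dilation, but it needs $m-1$ rounds of swaps, because swaps keep the total signed displacement equal to zero.

### C. Design of Averaging Pairs

Let $T$ and $f$ be given by Lemma IV.2, and put $h:=\theta T\ge1$. Random pairs can respect any number of budgets.

**Lemma IV.6.** One can sample in polynomial time a $5h$-pairing that contains each path $\gamma$ with probability between $f_\gamma/32$ and $f_\gamma/16$.

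For a single budget, we remove the randomness by repeated halving. This is a standard use of the Kadison–Singer theorem [19], and we need its algorithmic higher-rank form.

**Lemma IV.7** ([20], with the constant rounded up). Given positive semi-definite matrices $\boldsymbol A_i$ with $\mathrm{Tr}(\boldsymbol A_i)\le\varepsilon$ and sum $\boldsymbol S$, one can find in polynomial time a subfamily whose sum is within $2\sqrt{\varepsilon\|\boldsymbol S\|}$ of $\boldsymbol S/2$ in spectral norm.

**Lemma IV.8.** There is a constant integer $d$ with the following property. Under a single budget $(c,B)$, one can find in polynomial time $2d$ families of paths, each a $dh$-pairing, whose multiset union $\mathcal M$ satisfies

$$\sum_{\gamma\in\mathcal M}\boldsymbol L_\gamma\succeq\boldsymbol I-\boldsymbol J,\qquad\sum_{\gamma\in\mathcal M}c(\gamma)\le dBT. \tag{8}$$

### D. Overall Solution

*1) Algorithm:* The pieces combine as follows.

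**Algorithm 1: Swap-and-Average Scheduling**

1. Compute $T$ and $f$ by Lemma IV.2.
2. Under a single budget, compute the pairings of Lemma IV.8. Otherwise, draw one pairing per period by Lemma IV.6, using a shared seed.
3. Implement each pairing by Theorem IV.5 with $\omega=\frac12$, and concatenate the resulting sequences.
4. Append identity matrices until the period has length $\lceil\beta T\rceil$, where $\beta$ is a sufficiently large universal constant.

The nodes run (1) unchanged. A vector in transit takes gradient steps at whichever node holds it.

*2) Analysis:* Our main result is the following.

**Theorem IV.9.** For every base topology and every collection of budgets, Algorithm 1 produces a feasible schedule with

$$\frac{\Phi}{24}\le T^*\le\frac\tau p=O(\Phi). \tag{9}$$

Its matrices are one-peer, with link weights in $\{\frac12,1\}$, and a period is computed in expected polynomial time. Under a single budget, every period uses the same deterministic sequence.

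Thus general weights, asymmetry, and several simultaneous partners together improve $\tau/p$ by at most a constant factor. Under one budget, this remains true when randomization is added to the list.

**Corollary IV.10.** If $c^a>0$, one can compute in expected polynomial time a deterministic one-peer schedule whose total cost (5) is within a universal constant factor of the infimum over all schedules.

*3) Justification of Swaps:* Sampling a uniformly random position of a period gives an i.i.d. design with the same expected costs. The next statement is a form of Gao's union bound for sequential projections [21].

**Lemma IV.11.** If all matrices of a schedule are symmetric and positive semi-definite, then the associated i.i.d. design has contraction $p'$ with $1/p'\le8\tau/p$.

Hence a symmetric periodic schedule needs negative eigenvalues, such as those of a swap, to gain more than a factor of 8 over i.i.d. sampling.

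## V. Performance Evaluation

The comparisons in this section are analytical.

### A. Comparison with I.i.d. Sampling

**Corollary V.1.** Let $G$ be the $k$-dimensional torus with side $s\ge3$, so that $m=s^k$. Allow $B\le m$ activated links per iteration on average. Then

$$T^*=\Theta(ksm/B).$$

In contrast, every i.i.d. design $\boldsymbol W=\boldsymbol I-\sum_e\alpha_e\boldsymbol L_e$ within this budget and with $p>0$, even with arbitrary real weights, satisfies

$$1/p\ge ks^2m/(16\pi^2B).$$

The second bound covers MATCHA, LMS, and the exact optimum of the problem that LMS approximates. Algorithm 1 improves on all of them by a factor $\Omega(m)$ on a ring and $\Omega(\sqrt m)$ on a two-dimensional torus.

### B. Comparison with Routing Bounds

The *routing number* $\mathrm{rt}(G)$ [17] is the least number of rounds of swaps along matchings that suffices to realize any permutation of the nodes.

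Let $\varphi(G)$ be the least integer $h$ for which each node can send $1/m$ units of flow to each other node, on paths of at most $h$ hops, with at most $h$ units meeting any node. Linear programming computes $\varphi(G)$ in polynomial time.

**Corollary V.2.** For every connected graph, $\mathrm{rt}(G)=\Theta(\varphi(G))$. If $G$ is regular and its random walk has second largest eigenvalue $1-g$, then $\mathrm{rt}(G)=O(g^{-1}\log m)$.

The spectral bound in [17] is $O(g^{-2}\log^2m)$, and [18] requires sufficiently strong expansion. We are not aware of an earlier constant-factor approximation of $\mathrm{rt}(G)$ for general graphs.

## VI. Conclusion

Budgeted design of periodic doubly stochastic mixing reduces, up to a constant factor, to embedding an expander by a convex program. Swaps and pairwise averages realize the embedding with no extra memory.

The result has three limits. First, optimality refers to $\tau/p$ and hence to the convergence bound of Theorem III.1, rather than to the error on a particular learning task. Second, the lower bound of Lemma IV.1 uses nonnegative entries, as does the convergence theorem for $\tau>1$ [1, footnote 4]. Third, the constants in our construction are very large, so a practical version would need a more economical swap scheduler.

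## APPENDIX

We use two standard probabilistic facts.

*Local lemma* [22]. Suppose each of finitely many events is determined by a set of independent variables, has probability at most $P$, and shares variables with at most $D$ events, itself included. If $ePD\le1$, some outcome avoids all the events. Resampling finds one in an expected number of steps polynomial in the number of events.

*Chernoff bounds.* Let $Y$ be a sum of independent variables in $[0,b]$ with $\mathbb EY\le\mu$. Then $\Pr[Y>(1+\varepsilon)\mu]\le e^{-\varepsilon^2\mu/(3b)}$ for $0<\varepsilon\le1$, and $\Pr[Y\ge y]\le(e\mu/y)^{y/b}$ for $y>\mu$.

**Proof of Lemma IV.1.** Take a feasible schedule with $\tau/p=T$. Run $n:=\lceil2/p\rceil$ periods, which is at most $3T$ iterations, and let $\boldsymbol R$ be the product of all their matrices. Jensen's inequality gives $\|\mathbb E\boldsymbol P-\boldsymbol J\|\le\sqrt{1-p}$. By independence of the periods,

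$$\|\mathbb E\boldsymbol R-\boldsymbol J\|\le(1-p)^{n/2}\le e^{-1}.$$

For each budget, the expected total cost is at most $3BT$. Let $A$ be the number of iterations that activate a link. Each of them costs at least $c^t$, so $\mathbb EA\le3\theta T$. Hence the event $\mathcal E:=\{A\le24\theta T\}$ has probability at least $7/8$.

Given the matrices, start one walker at each node and move the walkers using these matrices as transition matrices. By double stochasticity, the conditional expected number of walkers at any node is always one. Erase the loops of each trajectory and discard those that end where they started. Let $f_\gamma$ be the expectation of $\mathbb 1_{\mathcal E}$ times the number of walkers that yield $\gamma$.

Every path used has at most $24\theta T$ hops, and (6b) holds. The matrix $\sum_{u,v}R_{uv}\boldsymbol L_{uv}=2\boldsymbol I-\boldsymbol R-\boldsymbol R^\top$ lies between $\boldsymbol 0$ and $4(\boldsymbol I-\boldsymbol J)$. Therefore

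$$\sum_\gamma f_\gamma\boldsymbol L_\gamma=\mathbb E\big[\mathbb 1_{\mathcal E}(2\boldsymbol I-\boldsymbol R-\boldsymbol R^\top)\big]\succeq\Big(2-\frac2e-\frac48\Big)(\boldsymbol I-\boldsymbol J)\succeq\frac34(\boldsymbol I-\boldsymbol J).$$

In one iteration, the conditional expected number of walkers that cross a given activated link is at most two. So is the number that enter or leave a given activated node. No walker crosses any other link, or enters or leaves any other node. Thus $\sum_{\gamma\ni v}f_\gamma\le2\mathbb EA\le6\theta T$ and $\sum_\gamma f_\gamma c(\gamma)\le6BT$. So (6) has value at least $3/4$ at $24T$. □

**Proof of Lemma IV.2.** For each source and each $r\le\min\{\theta T,m-1\}$, introduce variables for the flow from that source whose $r$-th hop is a given directed link. The flow leaving a node at hop $r+1$ is at most the flow entering it at hop $r$, and the excess terminates there.

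In these variables, (6b)–(6d) define a bounded polytope of polynomial size, and the matrix in (6a) is linear. A point of the polytope decomposes into polynomially many walks. Erasing loops and dropping closed walks preserves the matrix in (6a) and all the constraints. Thus (6) can be solved to additive accuracy $1/4$ in polynomial time.

Try $T=1,2,4,\ldots$ until a solution with $\lambda\ge1/2$ is found. This happens at some $T\le2\Phi$. Placing flow $1/m$ on one path per unordered pair of nodes gives $\lambda=1$. This flow is feasible once $\theta T\ge m$ and $BT\ge m(\sum_ec_e+\sum_vc_v)$ for every budget. So the number of trials is polynomial in the input length. □

**Proof of Lemma IV.3.** For an endpoint $v$ with partner $\bar v$, let $d_v:=\sum_{u\ne\bar v}\ell_{uv}$. A path with $v$ in its interior uses two links at $v$, at most one of which leads to $\bar v$. So there are at most $d_v$ such paths. For $j\ne i$, define

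$$M_{ij}:=\sum_{v\in\{s_i,t_i\}:\,d_v>0}\ \sum_{u\in\{s_j,t_j\}}\frac{\ell_{uv}}{d_v}.$$

Then $\sum_{j\ne i}M_{ij}\le2$.

We use the two-pass coloring of [23]. In increasing order of $i$, give $i$ one of four colors so as to minimize the sum of $M_{ij}$ over the $j<i$ of that color. Make a second coloring in the same way in decreasing order. The class of $i$ is its pair of colors. The sum of $M_{ij}$ over the other members $j$ of the class of $i$ is then at most $\frac14\cdot2=\frac12$.

Fix a class. By the last bound, every terminal $v$ satisfies $\sum_{u\text{ free}}\ell_{uv}\ge d_v/2$. We can therefore assign each interior visit to $v$, by a path of the class, to a free neighbor $u$, with at most $2\ell_{uv}$ visits assigned to $u$. Replace that visit by $v,u,v$.

Each interior node of an original path now supplies exactly one stop, and consecutive stops are at most three hops apart. A link $e$ is traversed at most $\ell_e+4\ell_e$ times. A terminal is visited at most twice per walk and at most $2h$ times in total. A free node $u$ is visited at most $h+2\sum_v\ell_{uv}\le5h$ times.

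Finally, while some walk visits a free node twice, delete the closed subwalk between the two visits. This removes whole segments between consecutive stops, so all these bounds persist. □

**Proof of Lemma IV.4.** *Scales.* Put $w_0:=N$, and $w_{k+1}:=\lceil\sqrt{w_k}\rceil$ as long as $w_k>Q^2$. The last term $w_{k_*}$ lies in $[Q,Q^2]$. For large $Q_0$ we have $w_{k+1}\le w_k^{2/3}\le w_k/2$, and hence

$$\sum_kw_k\le2N,\quad\sum_k\frac1{w_k}\le1,\quad\prod_{k'\ge k}w_{k'}\le w_k^3,\quad\prod_k\big(1+w_k^{-1/4}\big)\le2. \tag{10}$$

*Random slots.* Let $\psi(x):=\max\{0,\min\{1,x+1,2-x\}\}$. For each job $i$, level $k$, and integer $b$, let $\xi_{ikb}$ be uniform on $\{0,\ldots,w_k-1\}$, all independently. Set

$$\delta_i(x):=\sum_{k,b}\xi_{ikb}\,\psi(x/w_k^2-b),\qquad a_{ij}:=2j+\lfloor\delta_i(j)\rfloor.$$

At each $x$, at most three coefficients per level are nonzero, and one of them equals one. Level $k$ contributes a slope of absolute value at most $1/w_k$. By (10), every outcome has $a_{ij}\in[1,8N]$ and increments in $\{1,2,3\}$.

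Suppose the levels below $k$ have been fixed. Then for every slot $a$,

$$\Pr[a_{ij}=a]\in\{0\}\cup[w_k^{-9},\,w_k^{-1}]. \tag{11}$$

The upper bound comes from a level-$k$ variable with coefficient one. The lower bound holds because $a_{ij}$ depends on at most three variables of each remaining level.

*Fixing the levels.* Let $\mu_k(v,a)$ be the conditional expectation of the left side of (7), given the levels below $k$. Put $\Lambda_0:=1$ and $\Lambda_{k+1}:=(1+w_{k+1}^{-1/4})\Lambda_k$ for $k<k_*$, so that $1\le\Lambda_k\le2$. We fix the levels in order, maintaining $\mu_k(v,a)\le\Lambda_k$ for all $v,a$. This holds for $k=0$ by (11), since $w_0=N$.

At step $k$, call a stage *relevant* to $(v,a)$ if its footprint contains $v$ and it has positive conditional probability of receiving slot $a$. We have four counts:

- By (11) and the invariant, at most $2w_k^9$ stages are relevant to $(v,a)$.
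- Each stage depends on at most three level-$k$ variables.
- Each such variable affects at most $3w_k^2$ stages.
- By (11), each stage is relevant to at most $Qw_k^9$ pairs.

So, as a function of the level-$k$ variables, $\mu_{k+1}(v,a)$ shares variables with at most $18Qw_k^{20}$ of these functions. It is also a sum of independent contributions, one per job, with mean at most $\Lambda_k$.

If $k<k_*$, each contribution is at most $4/w_{k+1}$ by (11). Thus

$$\Pr[\mu_{k+1}(v,a)>\Lambda_{k+1}]\le e^{-\sqrt{w_{k+1}}/12}\le e^{-w_k^{1/4}/12}.$$

Since $w_k\ge Q\ge Q_0$, the local lemma applies when $Q_0$ is large, and the invariant is preserved.

If $k=k_*$, then $\mu_{k+1}(v,a)$ is the count in (7) itself, and each contribution is at most four. The count reaches $\Delta$ with probability at most $(2e/\Delta)^{\Delta/4}\le Q^{-42}$. The dependency bound is at most $18Q^{41}$, so the local lemma applies for $Q\ge49$.

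Each conditional probability can be computed by enumerating at most $N^9$ outcomes. The construction therefore takes expected time polynomial in $N$, $m$, and the number of jobs. □

**Proof of Theorem IV.5.** We may assume $h\le m$, since every pairing is an $m$-pairing. The matrices $\boldsymbol I-\omega\boldsymbol L_{\gamma_i}$ act on disjoint pairs, so it suffices to treat one class of Lemma IV.3. Fix a constant integer $q$ such that $Q:=6q\ge Q_0$ and $14e\Delta\le q$. This is possible because $\Delta=O(\log q)$.

*Step 1: Stages.* Let walk $i$ visit the free nodes $z_1,\ldots,z_n$ in order, and put $b_i:=\lfloor n/q\rfloor$. Define blocks

$$Z_{i0}:=\{s_i\},\qquad Z_{ij}:=\{z_{(j-1)q+1},\ldots,z_{jq}\}\ \ (1\le j\le b_i),\qquad Z_{i,b_i+1}:=\{t_i\}.$$

For $1\le j\le b_i+1$, stage $j$ is the subwalk from the first stop of $Z_{i,j-1}$ to the last stop of $Z_{ij}$. Its footprint $U_{ij}$ is its set of nodes.

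A stage has at most $2q$ stops, so $|U_{ij}|\le Q$. Each position of a walk lies in at most two stages. By Lemma IV.3, each node lies in at most four footprints of one walk and in at most $10h$ footprints overall. Lemma IV.4 with $N:=\lceil10h\rceil+Q$ gives slots $a_{ij}$.

*Step 2: Resting nodes.* Put $y_{i0}:=s_i$ and $y_{i,b_i+1}:=t_i$. For $1\le j\le b_i$, we choose $y_{ij}\in Z_{ij}$ and reserve it for the slots $[a_{ij},a_{i,j+1}]$. We want any two reservations of the same node to be disjoint.

As in Alon's argument for independent transversals [24], make the choices uniformly and independently. A bad event specifies a node $z$ and two stages whose slots differ by at most three. It occurs if both stages choose $z$, which has probability at most $q^{-2}$. Since $Z_{ij}\subseteq U_{ij}$, (7) shows that a stage takes part in at most $7q\Delta$ bad events. As $e\cdot q^{-2}\cdot14q\Delta\le1$, all of them can be avoided. Intersecting reservations start at most three slots apart, so the reservations of each node are then disjoint.

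*Step 3: Operations.* In slot $a_{ij}$, operate on the two nodes $y_{i,j-1}$ and $y_{ij}$. If $j\le b_i$, exchange their contents. If $j=b_i+1$, mix them with weight $\omega$.

Each operand is either reserved for walk $i$ in that slot or is one of its own terminals. Hence operations in the same slot have disjoint operands. Moreover, the vector that starts at $s_i$ is moved only by walk $i$ until it is mixed, and the vector at $t_i$ is never moved.

Label each vector by its starting node. Let exchanges move labels, and let mixing leave them in place. The mixing operation of walk $i$ then acts on the labels $s_i$ and $t_i$. So the whole pass applies $\boldsymbol I-\omega\sum_i\boldsymbol L_{\gamma_i}$, with the sum taken over the class, followed by the permutation generated by the exchanges. A second pass performs the exchanges in reverse order and cancels that permutation.

*Step 4: Matchings.* The two operands of an operation are joined by a path $v_0,\ldots,v_r$ inside its stage, with $r<Q$. Swap along the first $r-1$ links in order, apply the operation on the last link, and undo the swaps. This takes fewer than $2Q$ iterations, uses each link at most twice, and restores the interior nodes.

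By (7), a footprint meets at most $Q(\Delta-1)$ others of the same slot. Greedy coloring therefore splits each slot into at most $Q\Delta$ groups with disjoint footprints. Run the groups one after another, with the operations of a group in parallel. Every iteration is then one-peer.

The two passes take at most $2\cdot8N\cdot Q\Delta\cdot2Q=O(h)$ iterations. A link traversal in a walk belongs to at most two stages, so it accounts for at most eight activations. Link $e$ is thus activated at most $40\ell_e$ times for this class. All choices above are greedy or are made by the constructive local lemma. □

**Proof of Lemma IV.6.** Sample each path independently with probability $f_\gamma/16$. Keep a sampled path if no other sampled path shares an endpoint with it, and each of its nodes lies on fewer than $4h$ other sampled paths. The kept paths form a $5h$-pairing.

Condition on $\gamma$ being sampled. By (6b), the first test fails with probability at most $4/16$. By (6c), the second fails at a given node with probability at most $(e/64)^{4h}\le16^{-4h}$. The path has at most $2h$ nodes, and $2h\cdot16^{-4h}\le1/4$. So $\gamma$ is kept with conditional probability at least $1/2$. □

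**Proof of Lemma IV.8.** Delete the paths with $c(\gamma)>8BT$. By (6d) their total flow is at most $1/8$. Since $\boldsymbol L_\gamma\preceq2(\boldsymbol I-\boldsymbol J)$, (6a) still holds with $\lambda=1/4$.

Choose a constant $j_0\ge3$ with $4\sqrt{60}\sum_{j>j_0}2^{-j/2}\le1/16$. Let $j_1\ge j_0$ be least such that $2^{j_1}$ is at least 32 times the number of remaining paths. Form a multiset with $\lfloor2^{j_1}f_\gamma\rfloor$ copies of each $\gamma$. It has polynomial size, and weighting its members by $2^{-j_1}$ gives (6a) with $\lambda=3/16$.

Define the block-diagonal matrices

$$\boldsymbol A_\gamma:=\boldsymbol L_\gamma\ \oplus\ \frac1h\,\mathrm{diag}\big(\mathbb 1(v\in\gamma)\big)_{v\in V}\ \oplus\ \frac{c(\gamma)}{BT}.$$

They are positive semi-definite, with trace at most $2+2+8=12$. Let $\boldsymbol S_{j_1}$ be $2^{-j_1}$ times their sum over the multiset. By (6b)–(6d), $\|\boldsymbol S_{j_1}\|\le4$.

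For $j=j_1,\ldots,j_0+1$, apply Lemma IV.7 to the matrices $2^{-j}\boldsymbol A_\gamma$ of the current multiset. Retain the subfamily it returns, and let $\boldsymbol S_{j-1}$ be $2^{-(j-1)}$ times the sum of $\boldsymbol A_\gamma$ over that subfamily. As long as $\|\boldsymbol S_j\|\le5$,

$$\|\boldsymbol S_{j-1}-\boldsymbol S_j\|\le4\sqrt{60}\cdot2^{-j/2}.$$

By induction, every $\boldsymbol S_j$ is within $1/16$ of $\boldsymbol S_{j_1}$.

Let $\mathcal M$ be the final multiset and put $d:=5\cdot2^{j_0}$. The first block annihilates $\mathbf 1$, so

$$\sum_{\gamma\in\mathcal M}\boldsymbol L_\gamma\succeq2^{j_0}\Big(\frac3{16}-\frac1{16}\Big)(\boldsymbol I-\boldsymbol J)\succeq\boldsymbol I-\boldsymbol J.$$

The diagonal entries of the three blocks show that each node is an endpoint of at most $d$ paths, each node lies on at most $dh$ paths, and the total price is at most $dBT$. Greedy edge coloring of the multigraph of endpoints splits $\mathcal M$ into $2d$ pairings. □

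**Proof of Theorem IV.9.** *Feasibility.* There are $O(1)$ pairings per period. By Theorem IV.5 they take $O(\theta T)$ one-peer iterations. Fix a budget $(c,B)$. The first term of (2) contributes $O(c^t\theta T)=O(BT)$ per period. For each pairing, the other two terms contribute at most

$$\sum_{e=(u,v)}O(\ell_e)\,(c_e+c_u+c_v)=O\Big(\sum_ic(\gamma_i)\Big).$$

The total is $O(BT)$ in the deterministic case, by (8). In the random case it is $O(BT)$ in expectation, by Lemma IV.6 and (6d). So a sufficiently large universal $\beta$ makes the padded schedule feasible.

*Contraction.* Each pairing implements an orthogonal projection $\boldsymbol\Pi=\boldsymbol I-\frac12\sum_i\boldsymbol L_{\gamma_i}$. In the random case,

$$\mathbb E[\boldsymbol\Pi\boldsymbol\Pi^\top]=\mathbb E\boldsymbol\Pi\preceq\boldsymbol I-\frac1{64}\sum_\gamma f_\gamma\boldsymbol L_\gamma,$$

so $p\ge1/128$.

In the deterministic case, let $\boldsymbol\Pi_1,\ldots,\boldsymbol\Pi_{2d}$ be the projections. Take $\boldsymbol x_0\perp\mathbf 1$ and put $\boldsymbol x_r:=\boldsymbol\Pi_r\boldsymbol x_{r-1}$. By orthogonality,

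$$\sigma:=\|\boldsymbol x_0\|^2-\|\boldsymbol x_{2d}\|^2=\sum_r\|\boldsymbol x_r-\boldsymbol x_{r-1}\|^2.$$

Since $\boldsymbol x_r$ lies in the range of $\boldsymbol\Pi_r$, we have $\|(\boldsymbol I-\boldsymbol\Pi_r)\boldsymbol x_0\|^2\le\|\boldsymbol x_0-\boldsymbol x_r\|^2\le2d\sigma$. Summing over $r$ and using (8) gives $\frac12\|\boldsymbol x_0\|^2\le4d^2\sigma$. Hence $p\ge1/(8d^2)$.

In both cases $\tau/p=O(T)=O(\Phi)$, and Lemma IV.1 completes (9). The padding is recorded by its length, so the running time follows from the preceding statements. □

**Proof of Corollary IV.10.** Run Algorithm 1 with $B=c^a,2c^a,4c^a,\ldots$, ending with the first value that is at least $c^t|E|+\sum_ec_e+\sum_vc_v$. Return the schedule that minimizes (5).

Consider any competing schedule, with average cost $\bar c$ and ratio $\tau/p=T'$. The least tried $B\ge\bar c$ satisfies $c^a+B\le2(c^a+\bar c)$. For this $B$, our schedule has ratio $O(T')$ by Theorem IV.9. The claim follows since $K(O(T'))=O(K(T'))$. □

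**Proof of Lemma IV.11.** Write $\boldsymbol W_k=\boldsymbol I-\boldsymbol L_k$, so that $\boldsymbol 0\preceq\boldsymbol L_k\preceq\boldsymbol I$. Let $\boldsymbol x\perp\mathbf 1$ be a unit vector that minimizes the quadratic form of $\frac1\tau\sum_k\mathbb E\boldsymbol L_k$, and let $\lambda$ be the minimum. Since $\boldsymbol W_k^2\preceq\boldsymbol W_k$, we have $p'\ge\lambda$.

Put $\boldsymbol x_0:=\boldsymbol x$, $\boldsymbol x_k:=\boldsymbol W_k\boldsymbol x_{k-1}$, and $\boldsymbol z_k:=\boldsymbol x-\boldsymbol x_k$. Then $\boldsymbol z_k=\boldsymbol W_k\boldsymbol z_{k-1}+\boldsymbol L_k\boldsymbol x$. Convexity of the square, applied in an eigenbasis of $\boldsymbol L_k$, gives

$$\|\boldsymbol z_k\|^2\le\|\boldsymbol z_{k-1}\|^2-\boldsymbol z_{k-1}^\top\boldsymbol L_k\boldsymbol z_{k-1}+\boldsymbol x^\top\boldsymbol L_k\boldsymbol x.$$

As $\boldsymbol z_0=\boldsymbol 0$, summing yields $\sum_k\boldsymbol z_{k-1}^\top\boldsymbol L_k\boldsymbol z_{k-1}\le\sum_k\boldsymbol x^\top\boldsymbol L_k\boldsymbol x$. Hence

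$$1-\|\boldsymbol x_\tau\|^2\le2\sum_k\boldsymbol x_{k-1}^\top\boldsymbol L_k\boldsymbol x_{k-1}\le8\sum_k\boldsymbol x^\top\boldsymbol L_k\boldsymbol x.$$

Taking expectations gives $p\le8\tau\lambda\le8\tau p'$. □

**Proof of Corollary V.1.** Here $\theta=1$ and $c(\gamma)=|\gamma|$. Choose a shortest path for every ordered pair of distinct nodes, invariantly under translations, and give each flow $1/(2m)$. Then $\lambda=1$, all path lengths and node loads are at most $ks$, and the total price is at most $ksm$. Thus $\Phi\le ksm/B$.

Conversely, consider the $ks$ node sets obtained by restricting one coordinate to $\lfloor s/2\rfloor$ cyclically consecutive values. If $\lambda\ge3/4$, then (6a) applied to the indicator of such a set shows that flow at least $\frac34\cdot\frac29m=m/6$ crosses its boundary. Each link crosses exactly two of these boundaries. So $\Phi\ge ksm/(12B)$, and Theorem IV.9 gives the first claim.

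For the i.i.d. design, put $\boldsymbol L:=\boldsymbol I-\boldsymbol W$ and $S:=\mathbb E\sum_e\alpha_e$. Since $p>0$, we have $\mathbb E\boldsymbol L^2\preceq2\mathbb E\boldsymbol L$. Taking traces gives $\mathbb E\sum_e\alpha_e^2\le2S$. The Cauchy–Schwarz inequality then gives $S^2\le2BS$, so $S\le2B$.

Now apply $p(\boldsymbol I-\boldsymbol J)\preceq2\mathbb E\boldsymbol L$ to the $k$ vectors $(e^{2\pi\mathrm iv_r/s})_{v\in V}$, $r=1,\ldots,k$, and add the results. This gives

$$pkm\le8\sin^2(\pi/s)\,S\le16\pi^2B/s^2.\qquad\square$$

**Proof of Corollary V.2.** Route a uniformly random permutation in $\mathrm{rt}(G)$ rounds and erase the loops of the trajectories. Each node is visited by at most $\mathrm{rt}(G)+1$ of them. Taking expectations gives $\varphi\le\mathrm{rt}(G)+1$.

Conversely, every permutation is a product of two involutions, so it suffices to swap disjoint pairs. As in [25], join the two members of each pair to a common uniformly random node, using paths drawn from the flow that defines $\varphi$, and erase loops. This is a fractional choice of one path per pair. Its paths have at most $t:=2\varphi+1$ nodes, and its node loads are at most $\varphi$.

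The rounding theorem of [26] states the following. If in each column of a matrix the positive entries sum to at most $t$ and the negative entries sum to at least $-t$, then the coordinates of any vector can be rounded up or down so that each row value increases by less than $t$. Apply it with one row for the load of each node, and one row per pair with entry $-t$ on the paths of that pair. Each pair receives at least one path, and keeping one per pair gives a $(3\varphi+1)$-pairing. Theorem IV.5 with $\omega=1$ yields $\mathrm{rt}(G)=O(\varphi)$.

For a regular graph, run a lazy random walk from every node for $n:=\lceil2g^{-1}\ln(2m)\rceil$ steps. Each $n$-step transition probability is at least $1/m-(1-g/2)^n\ge1/(2m)$, and each node receives $n+1$ visits in expectation. Double this flow, erase loops, and discard the excess. This shows that $\varphi\le2(n+1)$. □
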